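# Sharp Convergence Rates for Nonsmooth SGD with Constant Stepsize: Applications to Quantile and Robust Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast stochastic gradient descent (SGD) with a small constant stepsize $\alpha$ forgets its initial point when the loss is piecewise linear. These Markov chains need not satisfy any contraction or minorization condition, and their convergence was left open by Zhang, Huo, Chen and Xie. We show that the rate can be read off from the characteristic function of the stochastic gradient at the optimum. Under a Cramér condition, the Wasserstein distance to equilibrium is at most $Ce^{-c\alpha n}$. For bounded gradients we define an arithmetic exponent $\gamma_*$ and prove that a rate $n^{-s}$ with $s>1$ holds if and only if $\gamma_*<1$. In that case the exact exponent is $1/\gamma_*$. The results apply to online quantile regression at every quantile level, without continuity of the error density. For example, for almost every design with $J>3d$ points in $\mathbb R^d$, median regression converges at the rate $n^{-(J-d)/(2d)+o(1)}$.

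## 1 Introduction

Online quantile regression at level $\tau\in(0,1)$ processes i.i.d. observations $(x_n,y_n)$ by the recursion

$$\theta_{n+1}=\theta_n+\alpha\big(\tau-\mathbf 1\{y_n\le x_n^\top\theta_n\}\big)x_n. \tag{1}$$

For smooth, strongly convex problems, constant-stepsize SGD converges geometrically to a stationary law [7]. Zhang, Huo, Chen and Xie [18] extended this to objectives with sub-quadratic tails, including Huber regression. For (1) they obtained moment bounds. They also showed that one step of (1) can expand the Wasserstein distance, and asked whether the chain converges at all.

We find that the answer depends on a feature that plays no role in the smooth theory: the arithmetic of the design. The chain lives on cosets of a closed subgroup of $\mathbb R^d$. Its convergence within these cosets may be geometric or only polynomial, even when the population objective is smooth and locally strongly convex.

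| Work | Setting | Convergence at fixed stepsize |
|---|---|---|
| [7] | smooth, strongly convex | geometric |
| [18] | sub-quadratic, locally contracting update | geometric |
| [16] | (1) with $x\equiv1$ and rational $\tau$ | periodic |
| **This work** | piecewise linear, Cramér condition | geometric |
| **This work** | piecewise linear, bounded gradients, $\gamma_*<1$ | exact exponent $1/\gamma_*$ |

Our contributions are the following.

- **Geometric convergence without contraction or minorization.** Under a Cramér condition we obtain a bound of the same form as Theorem 3 of [18], with constants independent of $\alpha$. The condition is necessary up to a logarithm (Theorems 1 and 3).
- **The exact polynomial exponent.** For bounded gradients we characterize convergence at a rate $n^{-s}$ with $s>1$, and identify the exponent from every initial point (Theorem 2). A central limit theorem follows.
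- **Quantile and robust regression.** At rational levels, designs that combine an intercept, categorical covariates and continuous covariates approach a periodic family of laws geometrically. A finite design converges geometrically only in the lattice case. For generic finite designs with enough points we compute the exponent (Section 5).

### 1.1 Additional Related Work

*Quantile SGD.* Wei, Li, Chen and Wu [16] treat $x\equiv1$ and rational $\tau$. There the chain has countably many states, and they identify its periodicity. Wei, Li, Wang and Wu [17] prove Gaussian approximations for (1), with errors that vanish as $\alpha\to0$. Our question concerns $n\to\infty$ at fixed $\alpha$.

*Random walks on tori.* For i.i.d. steps, the connection between convergence rates and Diophantine approximation is well established [2, 8, 12]. Fourier modes are then eigenfunctions, which fails for (1). Polynomial versions of Cramér's condition appear in [1].

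For a single circle rotation with state-dependent probabilities, unique ergodicity was studied by Sinai [15] and by Conze and Guivarc'h [4]. Czudek and Dolgopyat [6] prove mixing rates for sufficiently smooth probabilities and observables. On higher-dimensional tori, uniqueness can fail [3, 5]. We allow any dimension, any number of steps, and Lipschitz probabilities, but we require a small stepsize.

*Techniques.* We use weak Poincaré inequalities in the sense of [9, 14], together with smoothing at successively finer scales as in Nash–Moser arguments. Testing against an almost invariant character, as we do for the lower bound, is the classical device of [6, 8].

## 2 Preliminaries

Consider the chain

$$\theta_{n+1}=\theta_n+\alpha v_{n+1},\qquad \mathbb P(v_{n+1}\in dv\mid\theta_0,\dots,\theta_n)=p(\theta_n,v)\,\nu(dv). \tag{2}$$

Here $-v_{n+1}$ is the stochastic gradient and $\nu$ is the law of the step at the optimum $\theta^*$. The form (2) reflects a piecewise linear loss: moving $\theta$ changes the probabilities of the gradients but not their possible values. We translate so that $\theta^*=0$.

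**Assumption 1 (Steps).** The law $\nu$ has mean zero and positive definite covariance $\Sigma$, and $\int e^{\lambda|v|}d\nu<\infty$ for some $\lambda>0$. Moreover $p(0,\cdot)=1$, $0\le p\le L$, and
$$|p(\theta,v)-p(\theta',v)|\le L(1+|v|)|\theta-\theta'|.$$

**Assumption 2 (Drift).** The mean step $\bar v(\theta)=\int v\,p(\theta,v)\nu(dv)$ satisfies $\langle\theta,\bar v(\theta)\rangle\le-b\min(|\theta|^2,|\theta|)$ for some $b>0$.

Assumption 2 follows from the sub-quadratic condition of [18] with $k=1$. Convexity is not needed. Both assumptions are in force throughout.

Let $H$ be the closed subgroup generated by $\operatorname{supp}\nu-\operatorname{supp}\nu$, and fix $v_0\in\operatorname{supp}\nu$. Then
$$\theta_n\in S_n:=\theta_0+n\alpha v_0+\alpha H.$$
Since $H$ spans $\mathbb R^d$, it is the direct sum of a subspace $H_0$ and a lattice in the orthogonal complement of $H_0$. Put
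$$\varphi(\xi)=\int e^{i\xi\cdot v}\nu(dv),\qquad D(\xi)=1-|\varphi(\xi)|^2=\iint\big(1-\cos\xi\cdot(v-v')\big)\,\nu(dv)\nu(dv').$$
The zero set of $D$ is the discrete group $H^\perp=\{\xi:\xi\cdot H\subset2\pi\mathbb Z\}$. Write $|\xi|_H=\operatorname{dist}(\xi,H^\perp)$. If $\xi_0$ is the projection of $\xi$ on $H_0$, then $|\xi_0|\le|\xi|_H\le|\xi_0|+C$.

**Definition 1.** *Cramér's condition on $H$* means that $D$ is bounded away from zero on $\{|\xi|_H\ge1\}$. The *arithmetic exponent* is
$$\gamma_*=\limsup_{|\xi|_H\to\infty}\frac{\log(1/D(\xi))}{\log|\xi|_H}.$$
If $H$ is a lattice, Cramér's condition on $H$ is automatic, and we set $\gamma_*=0$.

### 2.1 Notations

The transition kernel is $P$. It acts on functions as $Pu$ and on measures or densities as $fP$. We write $W_1$ for the Wasserstein-1 distance. Let $U(\theta)=\cosh|\theta|$ and $V=U-1$. The function $V$ is a smooth counterpart of the piecewise Lyapunov function $V_{1,0}$ of [18]. Our measure of convergence is
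$$w_n=\sup_{\theta-\theta'\in\alpha H}\frac{W_1(\delta_\theta P^n,\delta_{\theta'}P^n)}{U(\theta)+U(\theta')}.$$
Constants $C,c>0$ may depend on $\nu,L,b$ and on fixed exponents. Unless stated otherwise, they do not depend on $\alpha$, $n$ or the coset. Subscripts indicate further dependence.

## 3 Challenges of Analyzing Nonsmooth SGD and an Induction on Scales

### 3.1 Limitations of Prior Work

The drift and contraction method [13] fails for (1), as shown in [18, Appendix K]. Minorization [10] also fails for a finite design when $H$ is not a lattice. Each trajectory then stays in a fixed countable set, so the laws from two typical nearby points are mutually singular at all times. In fact, Corollary 2 shows that these chains do not converge geometrically.

Fourier analysis meets a different obstacle. The noise damps frequency $\xi$ at rate $D(\xi)$, while the state dependence can increase a weighted $L^2$ norm by a factor $1+C\alpha$ per step. Without Cramér's condition, the second effect dominates at some frequencies, however small $\alpha$ is.

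We remove this growth by measuring functions against the evolving density of the chain. Two-sided bounds on that density up to time $N$ imply mixing down to a scale polynomially small in $N$. Mixing at that scale then extends the density bounds to later times.

### 3.2 A Reference Density

Put $a=\sqrt\alpha$ and use the coordinate $z=\theta/\alpha$, keeping the symbols $p,P,U,V$. Thus
$$|p(z,v)-p(z',v)|\le L\alpha(1+|v|)|z-z'|.$$
Integrals in $z$ are over one coset of $H$. We use Haar measure, normalized as Lebesgue measure on $H_0$ times counting measure on the lattice times its covolume. Densities evolve by
$$fP(z)=\int f(z-v)p(z-v,v)\,\nu(dv).$$

Let $\omega(z)=c_da^de^{-\langle az\rangle}$, where $\langle x\rangle=\sqrt{1+|x|^2}$ and $c_d$ makes $\omega$ a probability density on $\mathbb R^d$. Define the core $\mathcal C=\{|az|\le r\}$.

**Lemma 1.** There are $C_0$ and $r$ such that, for small $\alpha$:

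1. $\omega P\le(1-\alpha+C_0\alpha\mathbf 1_{\mathcal C})\,\omega$.
2. Every coset meets $\mathcal C$, and on it $\frac12\le\int\omega\le2$ and $C_0\int_{\mathcal C^c}\omega\le\frac12\int_{\mathcal C}\omega$.
3. $PV\le(1-c\alpha)V+C\alpha^2$, and $P^nU^j\le CU^j$ for $j\in\{1,2,4\}$.
4. $PV(z)+PV(z')\le(1-c\alpha)(V(z)+V(z'))$ unless both $z,z'\in\mathcal C$.

For densities $f$ and functions $u$ we use the norms
$$\|f\|_1=\int|f|,\qquad\|f\|_2^2=\int\frac{f^2}{\omega},\qquad\|f\|_\infty=\sup\frac{|f|}{\omega},\qquad\|u\|_\omega^2=\int u^2\omega.$$
Write $\Delta_hf=f(\cdot+h)-f$. The letter $h$ is reserved for elements of $H_0$ with $|h|\le1$.

Fix an even, smooth probability density $\rho$ on $H_0$ supported in the unit ball. For $\delta\le1$, let $\rho_\delta$ be its rescaling to radius $\delta$, viewed as a probability density on $H$. Put $A_\delta f=\rho_\delta*f$. If $H_0=\{0\}$, then $A_\delta$ is the identity.

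### 3.3 Pivot Results

In this subsection and in Appendices B–D we assume one of two conditions:

- Cramér's condition on $H$ holds, and $\gamma=0$; or
- $\nu$ has bounded support, and $\gamma_*<\gamma<1$.

Let $m_0$ be $\omega$ normalized on a coset, and let $m_n=m_0P^n$. Let $\mathcal C'=\{|az|\le r'\}$, with $r'>r$ fixed in Lemma 3 below. For $M\ge2$, we say that $\mathsf B(N,M)$ holds if, for every initial coset,
$$m_n\le M\omega\ \text{ everywhere for }n\le N,\qquad m_n\ge\omega/M\ \text{ on }\mathcal C'\text{ for }2/\alpha\le n\le N.$$

**Proposition 1 (Density bounds imply mixing).** Fix $1<s<1/\gamma$. There are $K\in\mathbb N$ and $\eta>0$ with the following property. Suppose that $\alpha$ is small, $t=\alpha n\ge\alpha^{-1/4}$, and $\mathsf B(Kn,M)$ holds.

1. If $\int f=0$, $\|f\|_\infty\le1$ and $\|\Delta_hf\|_\infty\le t^s|h|$ for all $h$, then $|fP^{Kn}|\le C_Mt^{-\eta}\omega$ on $\mathcal C'$.
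2. If $z,z'\in\mathcal C$ lie in one coset, $\delta=t^{-s}$ and $f=\rho_\delta(\cdot-z)-\rho_\delta(\cdot-z')$, then $\|fP^{Kn}\|_1\le C_Mt^{-\eta}$.

For bounded $\nu$, the required smallness of $\alpha$ does not depend on $\gamma$ or $s$.

**Proposition 2 (Density bounds for all time).** There is $M$ such that, for all small $\alpha$, $\mathsf B(N,M)$ holds for every $N$.

Lemma 1 and the two propositions are proved in Appendices A, B and C.

## 4 Main Results

### 4.1 Convergence Rates

**Theorem 1 (Geometric Convergence).** Under Cramér's condition on $H$, there is $\bar\alpha>0$ such that, for $\alpha\le\bar\alpha$,
$$w_n\le Ce^{-c\alpha n}.$$
Each coset $S$ of $\alpha H$ carries a law $\pi_S$ with a bounded Haar density, such that
$$\pi_SP=\pi_{S+\alpha v_0},\qquad W_1\big(\mathcal L(\theta_n),\pi_{S_n}\big)\le Cw_nU(\theta_0)\quad\text{for all }\theta_0,\ n. \tag{3}$$
If $H=\mathbb R^d$, the single law $\pi$ is the unique stationary distribution.

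Theorem 1 allows $\nu$ and all its convolution powers to be singular. The next theorem is our main result.

**Theorem 2 (Exact Exponent).** Suppose $\nu$ has bounded support. There is $\bar\alpha>0$ such that, for each $\alpha\le\bar\alpha$,
$$w_n=O(n^{-s})\text{ for some }s>1\quad\Longleftrightarrow\quad\gamma_*<1.$$
If $\gamma_*<1$, then $w_n=O(n^{-s})$ for every $s<1/\gamma_*$, and the assertions of Theorem 1 about $\pi_S$ hold. Moreover, for every $\theta_0$,
$$\limsup_{n\to\infty}\frac{\log W_1(\mathcal L(\theta_n),\pi_{S_n})}{\log n}=-\frac1{\gamma_*}.$$
Here $1/0=\infty$, and the implied constants may depend on $\alpha$.

The exponent depends only on the gradient noise at the optimum. It does not depend on the stepsize or on the curvature of the objective.

### 4.2 Lower Bounds and Central Limit Theorem

**Theorem 3 (Lower Bound).** Fix a small $\alpha$ and suppose that $\sum_nw_n<\infty$. There is $c>0$, depending on the chain, such that
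$$w_n\ge\frac{c}{|\xi|_H}\qquad\text{whenever }|\xi|_H\ge1/c\text{ and }1\le n\le c/D(\xi).$$
In the setting of Theorem 1, or of Theorem 2 with $\gamma_*<1$, the same bound holds for $W_1(\mathcal L(\theta_n),\pi_{S_n})$, with $c$ depending also on $\theta_0$.

In particular, geometric decay of $w_n$ forces $D(\xi)\ge c/\log|\xi|_H$ for large $|\xi|_H$. Cramér's condition is therefore necessary up to a logarithm.

**Corollary 1 (Central Limit Theorem).** In either of these two settings, suppose $qv_0\in H$ for some integer $q\ge1$. Put $\bar\pi=q^{-1}\sum_{j<q}\pi_{S_j}$. For every $\theta_0$ and every Lipschitz $g$,
$$n^{-1/2}\sum_{j<n}\big(g(\theta_j)-\bar\pi(g)\big)\Rightarrow\mathcal N(0,\sigma^2)\qquad\text{for some }\sigma^2\in[0,\infty).$$

The proofs are in Appendices D, E and F.

## 5 Application to Online Quantile Regression

### 5.1 Model Setup

Let $y=x^\top\theta^*+\epsilon$, and let $F_x$ be the conditional distribution function of $\epsilon$. The following assumption is implied by Assumption 9 of [18].

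**Assumption 3.** $\mathbb E[xx^\top]$ is positive definite and $|x|$ is sub-exponential. The functions $F_x$ are uniformly Lipschitz, $F_x(0)=\tau$, and $|F_x(t)-\tau|\ge\mu\min(|t|,1)$ for some $\mu>0$.

Here $\nu$ is the law of $(\tau-B)x$, with $B\sim\mathrm{Bernoulli}(\tau)$ independent of $x$. The group $H$ is the closed group generated by $x$ and $\tau(x-x')$, for $x,x'$ in the support of the design.

### 5.2 Main Results for Online Quantile Regression

**Theorem 4.** Under Assumption 3, the recursion (1) satisfies Assumptions 1 and 2 for every $\tau\in(0,1)$.

The cosets matter in practice. If the first covariate is an intercept, then
$$e^{2\pi i\theta_{n,1}/\alpha}=e^{2\pi i(\theta_{0,1}/\alpha+n\tau)}.$$
So $\mathcal L(\theta_n)$ never converges from a fixed initial point; compare [16] for $x\equiv1$. The moving target in (3) is thus unavoidable. For rational $\tau$ it is periodic, and the condition $qv_0\in H$ of Corollary 1 holds.

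**Corollary 2.** Suppose Assumption 3 holds and $\alpha$ is small.

1. *Mixed designs.* Let $\tau$ be rational and $x=(x',x'')$, where $x'$ is integer-valued and $x''$ has a conditional density given $x'$. Either block may be absent. Then Theorem 1 applies. If $x'$ is absent or is only an intercept, this holds for every $\tau$.
2. *Finite designs.* If $x$ takes finitely many values, then $w_n$ decays geometrically if and only if $H$ is a lattice.
3. *Generic finite designs.* Let $x$ take $J$ values. Let $d_0\ge1$ be the number of non-intercept coordinates, so $d_0\in\{d-1,d\}$, and suppose $J>d+2d_0$. For Lebesgue-almost every choice of these coordinates, every rational $\tau$, every $\theta_0$ and every $\varepsilon>0$,
$$c\,n^{-\frac{J-d}{2d_0}}\le W_1\big(\mathcal L(\theta_n),\pi_{S_n}\big)\le C\,n^{-\frac{J-d}{2d_0}+\varepsilon}\qquad\text{for all large }n.$$
The constants may depend on $\alpha$, $\theta_0$ and $\varepsilon$. The upper bound holds for every $\tau\in(0,1)$.

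For instance, median regression on an intercept and one covariate with $J\ge5$ generic values has rate $n^{-(J-2)/2+o(1)}$. The proofs are in Appendix G.

## 6 Application to Online Robust Regression

Consider the oblivious corruption model $y=x^\top\theta^*+\epsilon+s$, with $x,\epsilon,s$ independent and $\mathbb Ex=0$. We run the absolute-loss algorithm of [11] with a constant stepsize:
$$\theta_{n+1}=\theta_n+\alpha\operatorname{sign}(y_n-x_n^\top\theta_n)\,x_n.$$
This loss is excluded from the robust regression results of [18], which require a Lipschitz derivative.

**Corollary 3.** Suppose $x$ has a density and $|x|$ is sub-exponential. Suppose $\epsilon$ has a bounded density that is bounded away from zero near $0$, and $\mathbb P(s=0)>0$. Then Theorem 1 and Corollary 1 hold with $H=\mathbb R^d$. No moments of $\epsilon$ or $s$ are needed.

## 7 Conclusion

For small stepsizes, the long-run convergence of the chains (2) is governed by the arithmetic of the gradient noise. Three questions remain. When $\gamma_*\ge1$, we exclude rates $n^{-s}$ with $s>1$ but do not decide whether the chain converges. A logarithm separates our necessary and sufficient conditions for geometric convergence. Finally, our upper bounds do not cover large stepsizes.

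## Appendix A. Proof of Lemma 1

Taylor's formula and Assumption 1 give
$$\frac{\omega(z-v)}{\omega(z)}=1+\frac{\alpha\,v\cdot z}{\langle az\rangle}+O\big(\alpha|v|^2e^{a|v|}\big),\qquad p(z-v,v)=p(z,v)+O\big(\alpha(1+|v|)^2\big).$$
In particular,
$$\int p(z-v,v)\,\nu(dv)=1+O(\alpha)\quad\text{uniformly in }z. \tag{4}$$
By Assumption 2,
$$\frac{\omega P(z)}{\omega(z)}\le1-b\,\frac{|az|}{\langle az\rangle}\min(\alpha|az|,a)+C\alpha.$$
This proves (1) with $C_0=C+1$, for every large $r$ and small $\alpha$.

As $\alpha\to0$, the integrals in (2) converge to their Lebesgue counterparts, uniformly over cosets, because they are Riemann sums. So (2) holds for large $r$.

For $j\in\{1,2,4\}$ put $V_j(\theta)=\cosh(j|\theta|)-1$. Then
$$\langle\nabla V_j,\bar v\rangle\le-bj\sinh(j|\theta|)\min(|\theta|,1)\le-cV_j,\qquad\|\nabla^2V_j\|\le j^2(V_j+1).$$
Taylor's formula gives $PV_j\le(1-c\alpha)V_j+C\alpha^2$ for small $\alpha$. Since $V_j+1$ is comparable to $U^j$, (3) follows. Outside $\mathcal C$ we have $V\ge\alpha r^2/2$, which gives (4) for large $r$. ∎

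Part (1) of the lemma has a consequence that we use twice:
$$\text{if }m_{n-1}\le M\omega\text{ everywhere, then }m_n\le M\omega\text{ outside }\mathcal C. \tag{5}$$

## Appendix B. Proof of Proposition 1

### B.1 A Few Preliminary Facts

In each of our four norms, translation by $v$ has norm at most $e^{a|v|}$. Consequently,
$$\|A_\delta f\|\le C\|f\|,\qquad\|\Delta_hA_\delta f\|\le C\frac{|h|}{\delta}\|f\|,\qquad\|A_\delta f-f\|\le\sup_{|h|\le\delta}\|\Delta_hf\|. \tag{6}$$
On $\mathcal C'$, the weight $\omega$ is comparable to $a^d$. Cauchy–Schwarz therefore gives
$$|A_\delta f|\le C(a\delta)^{-d/2}\|f\|_2\,\omega\quad\text{on }\mathcal C'. \tag{7}$$

Let $D_T$ be the double integral defining $D$, restricted to $|v|,|v'|\le T$. For every $\kappa>0$ and all large $T$,
$$D_T(\xi)\ge c_\kappa|\xi|_H^{-\gamma}\quad\text{when }|\xi|_H\ge\kappa. \tag{8}$$
For $D$ itself this follows from Definition 1 and compactness. For bounded $\nu$ we take $T$ to bound the support. Under Cramér's condition we use $D-D_T\le4\nu(|v|>T)$.

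**Lemma 2 (Shifts).** Suppose $m_j\le M\omega$ for all $j\le n$ and all initial cosets. Then $P^j$, for $j\le n$, is bounded by $C_M$ in all four norms. Moreover, for $q\in\{1,\infty\}$,
$$\|\Delta_h(fP^n)\|_q\le C_M\big(\|\Delta_hf\|_q+\alpha n|h|\,\|f\|_q\big).$$
The same inequality holds for $P^nu$ in the norm $\|\cdot\|_\omega$.

*Proof.* The kernel contracts $\|\cdot\|_1$. The inequality $\omega P^j\le2M\omega$ gives the bound in $\|\cdot\|_\infty$. With Jensen's inequality it gives the bound in $\|\cdot\|_\omega$, and duality gives the bound in $\|\cdot\|_2$. Next,
$$\Delta_h(fP)(z)-(\Delta_hf)P(z)=\int f(z+h-v)\big[p(z+h-v,v)-p(z-v,v)\big]\nu(dv),$$
$$\Delta_h(Pu)(z)-P(\Delta_hu)(z)=\int u(z+h+v)\big[p(z+h,v)-p(z,v)\big]\nu(dv). \tag{9}$$
The right sides have norms at most $C\alpha|h|\|f\|_q$ and $C\alpha|h|\|u\|_\omega$. Telescoping over $n$ steps proves the claim. ∎

**Lemma 3 (Local weak Poincaré inequality).** There is $r'>r$ such that the following holds for small $\alpha$. Define
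$$\mathcal E(u)=\int_{\mathcal C'}\iint_{|v|,|v'|\le T}\big(u(z+v)-u(z+v')\big)^2\,\nu(dv)\nu(dv')\,dz$$
with a suitable fixed $T$. Then, for all $\delta\le1$,
$$\inf_{c\in\mathbb R}\int_{\mathcal C}(u-c)^2\le\frac{C}{\alpha\delta^{\gamma}}\,\mathcal E(u)+C\sup_{|h|\le\delta}\int_{\mathcal C'}(\Delta_hu)^2.$$

*Proof.* We replace $u$ by a periodic function and apply Parseval's identity.

Let $\tilde\nu$ be the image of $\nu\otimes\nu$, restricted to $|v|,|v'|\le T$, under $(v,v')\mapsto v-v'$. Since $\Sigma$ is positive definite, there are $T_0,\kappa_0>0$ such that, for all $T\ge T_0$, the set of tuples satisfying
$$|e_i|\le2T_0\ \ (i\le d),\qquad|\det(e_1,\dots,e_d)|\ge\kappa_0$$
has $\tilde\nu^{\otimes d}$-measure at least $\kappa_0$. Choose $T\ge T_0$ so that (8) holds with $\kappa=\pi/T_0$.

For $e\in H$ let $E(e)=\int_{|az|\le r'-1}(\Delta_eu)^2$. If $aT\le1$, a change of variables gives $\int E\,d\tilde\nu\le\mathcal E(u)$. Hence some tuple in $H^d$ as above satisfies $\sum_iE(e_i)\le C\mathcal E(u)$. Let $\Lambda\subset H$ be the lattice it generates. Put
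$$\Pi=\Big\{\sum_it_ie_i:-2l\le t_i<2l\Big\},\qquad\Pi'=\tfrac12\Pi.$$
We can choose an integer $l\asymp1/a$, and then $r'$, uniformly over the tuples, so that $\mathcal C\subset\Pi'$ and $\Pi\subset\{|az|\le r'-1\}$.

Let $\bar u(z)$ be the average of $u$ over the discrete cube $(z+\Lambda)\cap\Pi$. This function is $\Lambda$-periodic. The Poincaré inequality on a discrete cube, integrated over a fundamental cell, gives
$$\int_\Pi(u-\bar u)^2\le Cl^2\sum_iE(e_i)\le C\alpha^{-1}\mathcal E(u). \tag{10}$$
For small $\alpha$ and $e\in H$ with $|e|\le2T+1$, we have $\Pi'+e\subset\Pi$. Therefore
$$\int_{\Pi'}(\Delta_e\bar u)^2\le3E(e)+C\alpha^{-1}\mathcal E(u). \tag{11}$$

The set $\Pi'$ is a union of fundamental cells. Expand $\bar u$ in the characters $\xi\in\Lambda^\perp/H^\perp$ of the compact group $H/\Lambda$, with coefficients normalized by $\sum|c_\xi|^2=\int_{\Pi'}\bar u^2$. The left side of (11) equals $2\sum|c_\xi|^2(1-\cos\xi\cdot e)$. Integrating (11) against $\tilde\nu$ and against $\rho_\delta$ gives
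$$\sum_\xi|c_\xi|^2\Big[\delta^{-\gamma}D_T(\xi)+1-\hat\rho(\delta\xi_0)\Big]\le\frac{C}{\alpha\delta^\gamma}\mathcal E(u)+C\sup_{|h|\le\delta}E(h).$$

Every nonzero element of $\Lambda^\perp$ has norm at least $\pi/T_0$. Hence every nontrivial character has $|\xi|_H\ge\pi/T_0$. For such $\xi$ the bracket is bounded below by a positive constant. This follows from (8) if $|\xi_0|\le1/\delta$, and from $\sup_{|\zeta|\ge1}\hat\rho(\zeta)<1$ otherwise. We have thus bounded $\inf_c\int_{\Pi'}(\bar u-c)^2$, and (10) completes the proof. ∎

Write $\operatorname{Var}(u)=\inf_c\|u-c\|_\omega^2$. Let $\operatorname{Var}_{\mathcal C}(u)$ be the same quantity with the integral restricted to $\mathcal C$.

**Lemma 4 (Variance decay).** If $\mathsf B(n,M)$ holds and $t=\alpha n\ge4$, then for all $\delta\le1$,
$$\operatorname{Var}(P^nu)\le C_M\Big(\frac{1}{t\delta^\gamma}+t^2\delta^2\Big)\|u\|_\omega^2+C_M\sup_{|h|\le\delta}\|\Delta_hu\|_\omega^2.$$

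*Proof.* Put $u_j=P^{n-j}u$. All sums below run over $\lceil n/2\rceil<j\le n$. For small $\alpha$, we have $p(z,v)\ge\frac12$ when $z\in\mathcal C'$ and $|v|\le T$. Thus, for $j$ in this range,
$$\int u_j^2m_j-\int u_{j-1}^2m_{j-1}=\int\big(P(u_j^2)-(Pu_j)^2\big)m_{j-1}\ge\frac{c\,a^d}{M}\mathcal E(u_j).$$
Summing gives $a^d\sum_j\mathcal E(u_j)\le C_M\|u\|_\omega^2$. By Lemmas 2 and 3, $n^{-1}\sum_j\operatorname{Var}_{\mathcal C}(u_j)$ is then bounded by the right side of the assertion.

It remains to pass from the core to the whole coset. Let $g$ satisfy $\int g\omega=0$. Then $\int_{\mathcal C}g\omega=-\int_{\mathcal C^c}g\omega$. Cauchy–Schwarz and Lemma 1(2) give
$$\int_{\mathcal C}g^2\omega\le\operatorname{Var}_{\mathcal C}(g)+\frac{\operatorname{Var}(g)}{2C_0}.$$
Using $\|Pg\|_\omega^2\le\int g^2\,(\omega P)$ and Lemma 1(1), we obtain
$$\operatorname{Var}(Pg)\le(1-\alpha/2)\operatorname{Var}(g)+C_0\alpha\operatorname{Var}_{\mathcal C}(g).$$
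This inequality is unchanged by adding a constant to $g$. Apply it to each $u_j$ and sum:
$$\frac1n\sum_j\operatorname{Var}(u_j)\le\frac{2}{t}\|u\|_\omega^2+\frac{2C_0}{n}\sum_j\operatorname{Var}_{\mathcal C}(u_j).$$
Finally, $\operatorname{Var}(u_0)\le2M\operatorname{Var}(u_j)$ for each $j$. ∎

### B.2 Main Proof

Choose $s<s_1<s_2<1/\gamma$. Apply Lemma 4 to $A_{\delta'}u$ with $\delta=t^{-s_2}$, and use (6). By duality,
$$\|A_{\delta'}(fP^n)\|_2\le C_Mt^{-\eta_0}\|f\|_2\qquad\text{if }\int f=0\text{ and }t^{-s_1}\le\delta'\le1, \tag{12}$$
where $\eta_0=\min\{(1-\gamma s_2)/2,\ s_2-s_1\}>0$.

Choose $K$ with $(K-1)\eta_0\ge(2+s_1)d/2+1$. Put
$$\delta_i=t^{-s-(s_1-s)i/K},\qquad f_0=f,\qquad f_i=A_{\delta_i}(f_{i-1}P^n)\quad(1\le i\le K).$$
Take $q=\infty$ in part (1) and $q=1$ in part (2). The hypotheses, (6) and Lemma 2 give $\|f_i\|_q\le C_M$ and $\|\Delta_hf_i\|_q\le C_M|h|/\delta_i$ for $0\le i\le K$. Therefore
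$$\|f_i-f_{i-1}P^n\|_q\le C_M\big(\delta_i/\delta_{i-1}+t\delta_i\big)\le C_Mt^{-\eta},$$
where $\eta=\min\{1,\ s-1,\ (s_1-s)/K\}$. Telescoping yields $\|fP^{Kn}-f_K\|_q\le C_Mt^{-\eta}$.

Each $f_i$ has integral zero, so (12) gives
$$\|f_{K-1}P^n\|_2\le C_M\,t^{-(2+s_1)d/2-1}\|f\|_2.$$
Also $1/a\le t^2$. In part (1) we have $\|f\|_2\le C$, so (7) gives $|f_K|\le C_Mt^{-1}\omega$ on $\mathcal C'$. In part (2) we have $\|f\|_2\le C(a\delta_0)^{-d/2}\le Ct^{(2+s)d/2}$, so $\|f_K\|_1\le C\|f_K\|_2\le C_Mt^{-1}$.

For bounded $\nu$, the restrictions on $\alpha$ in this appendix did not involve $\gamma$ or $s$. ∎

## Appendix C. Proof of Proposition 2

### C.1 The Initial Time Range

**Lemma 5.** There is $M_0$ such that $\mathsf B(N_0,M_0)$ holds for small $\alpha$, where $N_0=\lfloor\alpha^{-3/2}\rfloor$.

*Proof.* Let $k=\lfloor1/\alpha\rfloor$. In this proof $v_1,v_2,\dots$ are i.i.d. with law $\nu$, and $o(\cdot)$ refers to $\alpha\to0$.

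*Step 1: a local limit theorem.* Put $q_j(z)=\mathbb E\rho_\alpha(z-v_1-\dots-v_j)$ for $z\in jv_0+H$. Fourier inversion over the cell $\mathcal F=\{\xi:|\xi|=|\xi|_H\}$ gives
$$q_j(z)=(2\pi)^{-d}\int_{\mathcal F}e^{-i\xi\cdot z}\varphi(\xi)^j\hat\rho(\alpha\xi_0)\,d\xi.$$
Let $j\in\{k,2k\}$. Fix $1<\beta<1/\gamma$ and a small $\kappa>0$.

- On $|\xi|\le\kappa$ we have $|\varphi(\xi)|\le e^{-c|\xi|^2}$, and dominated convergence applies after rescaling by $a$.
- On $\kappa\le|\xi|\le\alpha^{-\beta}$, (8) gives $|\varphi|^j\le\exp(-c\alpha^{\beta\gamma-1})$.
- The remaining region contributes less than any power of $\alpha$, by the rapid decay of $\hat\rho$.

Hence $q_j$ equals the $\mathcal N(0,j\Sigma)$ density up to a uniform error $o(a^d)$.

*Step 2: a backward representation.* Fix $z\in\mathcal C'$ and $n\ge2k$. Put
$$Z_i=z-v_1-\dots-v_i,\qquad R_j=\prod_{i\le j}p(Z_i,v_i),\qquad R=R_{2k}.$$
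Then $R_jm_{n-j}(Z_j)$ is a martingale with mean $m_n(z)$. By (4), $(1+C\alpha)^{-j}R_j$ is a supermartingale. So $\mathbb ER_\sigma\le C$ for all stopping times $\sigma\le2k$.

For $\varrho\ge1$, define $G=G_1\cap G_2$ by
$$G_1=\big\{|v_i|\le\alpha^{-1/4},\ |v_1+\dots+v_i|\le\varrho/a\ \text{ for }i\le k\big\},$$
$$G_2=\big\{|v_i|\le\alpha^{-1/4},\ |v_{k+1}+\dots+v_i|\le2\varrho/a\ \text{ for }k<i\le2k\big\}.$$
We claim that, for all $z'$,
$$I_\pm(z'):=\mathbb E\big[R^{\pm1}\rho_\alpha(Z_{2k}-z');G\big]\le C_\varrho a^d. \tag{13}$$

We may assume $|az'|\le C_\varrho$, since otherwise $I_\pm(z')=0$. Put $Z_i'=z'+v_{i+1}+\dots+v_{2k}$ and $R'=\prod_{k<i\le2k}p(Z_i',v_i)$. Then $R_k$ depends only on the first $k$ steps, and $R'$ only on the last $k$ steps.

On $G_1$ each factor of $R_k$, and on $G_2$ each factor of $R'$, satisfies $|p-1|\le C_\varrho a(1+|v_i|)\le\frac12$. For these factors,
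$$p^{\pm2}\le1\pm2(p-1)+C(p-1)^2.$$
The integral of $p-1$ over $|v|\le\alpha^{-1/4}$ is $O(\alpha)$, by (4), the normalization of $p$, and the exponential moment. Thus each factor $p^{\pm2}$ integrates to at most $1+C_\varrho\alpha$. Integrating in decreasing order of $i$ for $R_k$, and in increasing order for $R'$, gives
$$\mathbb E[R_k^{\pm2};G_1]+\mathbb E[(R')^{\pm2};G_2]\le C_\varrho.$$

Where the integrand of (13) is nonzero, $|Z_i-Z_i'|\le\alpha$ for $i>k$. Hence $R=(1+o(1))R_kR'$ there, and so $R^{\pm1}\le R_k^{\pm2}+(R')^{\pm2}$. In each of the two terms, integrate first over the block of steps on which it does not depend. This contributes at most $\sup q_k\le Ca^d$, and (13) follows.

*Step 3: the upper bound.* For $n\le2k$, Lemma 1 gives $m_n\le2e^{2C_0}\omega$. Let $2k\le n\le N_0$, and assume $m_j\le M\omega$ for $j<n$ and all initial cosets. By Lemma 2 and (6),
$$\|m_{n-2k}-A_\alpha m_{n-2k}\|_\infty\le C_M(1+\alpha n)\alpha\le C_M\sqrt\alpha.$$
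Therefore
$$\mathbb E\big[R\,m_{n-2k}(Z_{2k});G\big]=\int m_{n-2k}(z')I_+(z')\,dz'+O\big(C_M\sqrt\alpha\,a^d\big). \tag{14}$$

On $G^c$, stop the martingale at the first index $\sigma$ at which a constraint fails. At that index, either $|v_\sigma|>\alpha^{-1/4}$ or $|Z_\sigma-z|>\varrho/a$. The first case contributes at most $CMa^dk\,\nu(|v|>\alpha^{-1/4})$. The second contributes at most $CMa^de^{-\varrho}$, by the decay of $\omega$. With (13) and (14),
$$m_n(z)\le\big(C_\varrho+CMe^{-\varrho}+C_M\sqrt\alpha\big)\,\omega(z)\quad\text{on }\mathcal C',$$
where $C$ depends on neither $\varrho$ nor $M$. Choose $\varrho$ large, then $M$ large, then $\alpha$ small, so that the bracket is at most $M$. By (5), the induction closes.

*Step 4: the lower bound.* By Step 3 there is $r''$ such that $m_{n-2k}$ gives mass at least $\frac12$ to $\{|az'|\le r''\}$. We now choose $\varrho$ afresh. Doob's inequality gives $\mathbb P(G_i^c)\le C\varrho^{-2}+o(1)$. So for large $\varrho$ and $|az'|\le r''$, Step 1 gives
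$$\mathbb E[\rho_\alpha(Z_{2k}-z');G]\ge q_{2k}(z-z')-\big(\mathbb P(G_1^c)+\mathbb P(G_2^c)\big)\sup q_k\ge ca^d.$$
By Cauchy–Schwarz, $I_+I_-\ge c^2a^{2d}$. Then (13) gives $I_+(z')\ge c'a^d$. The left side of (14) is at most $m_n(z)$, so $m_n\ge c''\omega$ on $\mathcal C'$. ∎

### C.2 Main Proof

Fix one $s\in(1,1/\gamma)$, with $K$ and $\eta$ from Proposition 1. For $N\ge2/\alpha$, let $\varepsilon_N\ge0$ be the least number such that, for every initial coset,
$$M_0^{-1}-\varepsilon_N\le m_N/\omega\le M_0+\varepsilon_N\quad\text{on }\mathcal C'.$$
By Lemma 5, $\varepsilon_N=0$ for $N\le N_0$.

Let $N>N_0$ and assume $\mathsf B(N-1,2M_0)$. Put $n=\lfloor N/(2K)\rfloor$. For small $\alpha$ we have $N/3\le Kn\le N/2$ and $t=\alpha n\ge\alpha^{-1/4}$. Let $m_0'$ be $\omega$ normalized on the coset of $m_{N-Kn}$, and put $f=m_{N-Kn}-m_0'$. Then $\int f=0$ and $\|f\|_\infty\le C$. By Lemma 2,
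$$\|\Delta_hf\|_\infty\le C(1+\alpha N)|h|\le Ct^s|h|.$$
Since $m_N=m_0'P^{Kn}+fP^{Kn}$, Proposition 1(1) gives
$$\varepsilon_N\le\varepsilon_{Kn}+C(\alpha N)^{-\eta}.$$

Iterate until the index first lies in $[N_0/3,N_0]$. The index at least halves at each iteration, so
$$\varepsilon_N\le C(\alpha N_0)^{-\eta}\sum_{i\ge0}2^{-i\eta}\le C\alpha^{\eta/2}.$$
The constant does not depend on $N$, and for small $\alpha$ the bound is at most $1/(2M_0)$. Together with (5), this proves $\mathsf B(N,2M_0)$. ∎

## Appendix D. Proof of Theorem 1 and the Upper Bound in Theorem 2

### D.1 A Few Preliminary Facts

Since $|\theta|^2\le2V$, Lemma 1(3) gives
$$w_n\le C\big(e^{-c\alpha n}+\sqrt\alpha\big). \tag{15}$$

Let $g$ be 1-Lipschitz in $\theta$, with $g(0)=0$, and put $u_n=P^ng$. On each coset, comparison with a point of $\mathcal C$ gives a constant $c_n$ such that
$$|u_n-c_n|\le Cw_nU. \tag{16}$$
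The right side of (9) vanishes on constants. Telescoping (9), and using (16) and $P^jU\le CU$, we obtain
$$|\Delta_hu_n|\le C|h|\,\ell_nU,\qquad\ell_n:=1+\alpha\sum_{j<n}w_j.$$
Let $z,z'\in\mathcal C$ lie in one coset, and let $f=\rho_\delta(\cdot-z)-\rho_\delta(\cdot-z')$. It follows that, for $j\le N$,
$$|u_N(z)-u_N(z')|\le C\delta\,\ell_N+\Big|\int(fP^{N-j})\,u_j\Big|. \tag{17}$$

Let $\bar w_N$ be the supremum of the left side of (17) over such $g,z,z'$. Then
$$w_N\le\max_{N/2\le j\le N}\bar w_j+C\alpha^{-1}e^{-c\alpha N}. \tag{18}$$
To see this, run two independent copies from the same coset, and let $\sigma$ be the first time both lie in $\mathcal C$. Put $i=\lfloor N/2\rfloor$. On $\{\sigma\le i\}$, the strong Markov property gives the first term. On $\{\sigma>i\}$, we have $U(z_i)+U(z_i')\le C\alpha^{-1}(V(z_i)+V(z_i'))$, while Lemma 1(4) gives
$$\mathbb E\big[V(z_i)+V(z_i');\sigma>i\big]\le(1-c\alpha)^i\big(V(z_0)+V(z_0')\big).$$
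Since $|u_{N-i}|\le CU$, this gives the second term.

### D.2 Main Proof

*The geometric case.* Use Proposition 2, and let $\delta\to0$ in Lemma 4 with $\gamma=0$. Translations are continuous in $\|\cdot\|_\omega$, so $\operatorname{Var}(P^nu)\le C\|u\|_\omega^2/(\alpha n)$ for $\alpha n\ge4$. By duality and iteration,
$$\|fP^N\|_2\le Ce^{-c\alpha N}\|f\|_2\qquad\text{whenever }\int f=0.$$
Take $j=0$ in (17). We have $\|g\|_\omega\le C$, and (15) gives $\ell_N\le C(1+\alpha N)$. Thus
$$\bar w_N\le C\delta(1+\alpha N)+Ce^{-c\alpha N}(a\delta)^{-d/2}.$$
Choosing $\delta=e^{-c\alpha N/d}$ and using (18) gives $w_N\le C\alpha^{-C_1}e^{-c'\alpha N}$. We remove the power of $\alpha$ by combining this with (15) and
$$\min\big(\alpha^{-C_1}e^{-c'\alpha N},\sqrt\alpha\big)\le e^{-c'\alpha N/(1+2C_1)}.$$

*The polynomial case.* Fix $\alpha$ so that Proposition 2 holds for one choice of $\gamma$. Constants in this paragraph may depend on $\alpha$. Given $1<s<1/\gamma_*$, apply Proposition 1(2) with any $\gamma\in(\gamma_*,1/s)$.

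In (17) take $n=\lfloor N/(2K)\rfloor$, $\delta=(\alpha n)^{-s}$ and $j=N-Kn$. By (16), Cauchy–Schwarz and Lemma 1(3), for large $N$,
$$\Big|\int(fP^{Kn})u_j\Big|\le Cw_j\,\|fP^{Kn}\|_1^{1/2}\Big(\int|f|\,P^{Kn}U^2\Big)^{1/2}\le CN^{-\eta/2}w_j.$$
With (18), this gives
$$w_N\le CN^{-s}\ell_N+CN^{-\eta/2}\max_{N/4\le j\le N}w_j.$$

Put $X_N=\max_{1\le j\le N}j^sw_j/\ell_j$. Since $\ell_N$ is nondecreasing, $N^sw_N/\ell_N\le C+CN^{-\eta/2}X_N$. So $X_N$ is bounded, that is, $w_N\le CN^{-s}\ell_N$. It follows that $\ell_{N+1}\le(1+CN^{-s})\ell_N$. As $s>1$, the sequence $\ell_N$ is bounded, and $w_N\le CN^{-s}$.

*The limit laws.* For two laws on the same coset,
$$W_1(\mu P^n,\mu'P^n)\le w_n\big(\mu(U)+\mu'(U)\big).$$
Start from the normalized reference density on the coset $S-n\alpha v_0$, and run $n$ steps. The resulting laws on $S$ have uniformly bounded $U$-moments. By the last inequality they form a Cauchy sequence in $W_1$. Let $\pi_S$ be the limit.

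Then $\pi_S(U)\le C$. By Proposition 2, its density in the coordinate $z$ is at most $M\omega$. The kernel is Feller, so $\pi_SP=\pi_{S+\alpha v_0}$, and the last inequality gives (3). If $H=\mathbb R^d$, then $P^ng\to\pi(g)$ pointwise for bounded Lipschitz $g$. This proves uniqueness. ∎

## Appendix E. Proof of Theorem 3 and the Rest of Theorem 2

Constants here may depend on the chain and on $\theta_0$. Choose the representative of $\xi$ with $|\xi|=|\xi|_H$. We may assume that $D=D(\xi)$ is small and $|\xi_0|$ is large.

Let $\psi(v)\in(-\pi,\pi]$ be congruent to $\xi\cdot v-\arg\varphi(\xi)$ modulo $2\pi$. Then
$$\int\psi^2d\nu\le C\int(1-\cos\psi)\,d\nu=C(1-|\varphi(\xi)|)\le CD.$$
With $\Psi_n=\sum_{j\le n}\psi(v_j)$, the chain satisfies
$$\xi\cdot z_n\equiv\xi\cdot z_0+n\arg\varphi(\xi)+\Psi_n\pmod{2\pi}.$$

Put $\beta(\theta)=\int\psi(v)p(\theta,v)\nu(dv)$. By Cauchy–Schwarz, both its supremum norm and its Lipschitz constant are at most $C\sqrt D$. So (16) gives
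$$\big|\operatorname{Cov}(\beta(\theta_i),\beta(\theta_j))\big|\le CD\,w_{|j-i|}. \tag{19}$$
The difference $\Psi_n-\sum_{j<n}\beta(\theta_j)$ is a martingale with variance at most $CnD$. Since $\sum w_j<\infty$, the variance of $\Psi_n$ is also at most $CnD$.

Let $\chi=\xi\cdot z_0+n\arg\varphi(\xi)+\mathbb E\Psi_n$. For $\kappa\le\frac12$, let $g_\kappa$ be the function of $z$ that equals $1$ when $\operatorname{dist}(\xi\cdot z-\chi,2\pi\mathbb Z)\le\kappa$, equals $0$ when this distance is at least $2\kappa$, and is linear in the distance in between. It is $|\xi|/(\alpha\kappa)$-Lipschitz in $\theta$. By Chebyshev's inequality,
$$\mathbb Eg_\kappa(z_n)\ge\tfrac34\qquad\text{if }n\le c\kappa^2/D.$$

For the first assertion of Theorem 3, take $\kappa=\frac12$ and compare the initial points $0$ and $h=\pi\xi_0/|\xi_0|^2\in H_0$. Their initial phases differ by $\pi$. Their values of $\mathbb E\Psi_n$ differ by at most $C\sqrt D\sum w_j$, which is small. So $\mathbb Eg_\kappa(z_n)\le\frac14$ for the second chain, and $w_n\ge c/|\xi|$.

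For the second assertion, recall that $\pi_{S_n}$ has density at most $M\omega$. Integrating along lines parallel to $\xi_0$ gives $\pi_{S_n}(g_\kappa)\le CM\kappa$. This is at most $\frac14$ for small $\kappa$, which proves Theorem 3.

We now finish Theorem 2. Suppose $w_n=O(n^{-s})$ with $s>1$. When $D(\xi)\le c$, take $n=\lfloor c/D(\xi)\rfloor$ in Theorem 3. This gives $D(\xi)\ge c'|\xi|_H^{-1/s}$ for large $|\xi|_H$. Hence $\gamma_*\le1/s<1$.

Next let $0<\gamma'<\gamma_*<1$. There are $\xi$ with $|\xi|_H\to\infty$ and $D(\xi)\le|\xi|_H^{-\gamma'}$. At the times $n=\lfloor c|\xi|_H^{\gamma'}\rfloor$, Theorem 3 gives
$$W_1(\mathcal L(\theta_n),\pi_{S_n})\ge c'n^{-1/\gamma'}.$$
Letting $\gamma'\uparrow\gamma_*$ and using Appendix D completes the proof. ∎

## Appendix F. Proof of Corollary 1

The chain stays in a finite union of cosets. On each such coset $S$, put $\bar g=g-\pi_S(g)$. By periodicity, the sum in the corollary differs from $\sum_{j<n}\bar g(\theta_j)$ by a bounded amount.

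By (3), $\hat g=\sum_{j\ge0}P^j\bar g$ is continuous and bounded by $CU$. It solves $\hat g-P\hat g=\bar g$. So, up to boundary terms bounded in $L^1$, our sum is a martingale with increments $\hat g(\theta_{j+1})-P\hat g(\theta_j)$. These have bounded fourth moments by Lemma 1(3). Their conditional variance is $Q(\theta_j)$, where $Q=P(\hat g^2)-(P\hat g)^2$ is continuous and at most $CU^2$.

For a bounded Lipschitz function $Q'$, (3) and the covariance estimate behind (19) give $n^{-1}\sum_{j<n}Q'(\theta_j)\to\bar\pi(Q')$ in $L^2$. For any $\varepsilon>0$ we can choose such a $Q'$ with $|Q-Q'|\le\varepsilon U^4$. Hence the averages of $Q(\theta_j)$ converge to $\bar\pi(Q)$ in $L^1$. The martingale central limit theorem applies, with $\sigma^2=\bar\pi(Q)$. ∎

## Appendix G. Proofs for the Applications

**Theorem 4.** Let $B=\mathbf 1\{\epsilon\le x^\top\theta\}$. Relative to its law at $\theta=0$, the law of $(x,B)$ has density
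$$\frac{F_x(x^\top\theta)}{\tau}\,B+\frac{1-F_x(x^\top\theta)}{1-\tau}\,(1-B).$$
This density is bounded and $C|x|$-Lipschitz in $\theta$. Take its conditional expectation given $v=(\tau-B)x$, and use $|x|\le|v|/\min(\tau,1-\tau)$. This gives Assumption 1, with $\Sigma=\tau(1-\tau)\mathbb E[xx^\top]$.

Next,
$$-\langle\theta,\bar v(\theta)\rangle=\mathbb E\big[(F_x(x^\top\theta)-\tau)\,x^\top\theta\big]\ge\mu\,\mathbb E\min\big(|x^\top\theta|^2,|x^\top\theta|\big).$$
By the Paley–Zygmund inequality, $\mathbb P(|x^\top\theta|\ge c|\theta|)\ge c$. This gives Assumption 2. ∎

**Corollary 2(1).** Let the two blocks have dimensions $d_1$ and $d_2$. In each stated case, $\nu$ is absolutely continuous on a coset of $q^{-1}\mathbb Z^{d_1}\times\mathbb R^{d_2}$ for some integer $q$. So $H$ is a closed subgroup of positive Haar measure in this group, and $H_0=\{0\}\times\mathbb R^{d_2}$. Condition on $(x',B)$. The Riemann–Lebesgue lemma and dominated convergence give $\varphi(\xi)\to0$ as $|\xi_0|\to\infty$. Compactness then gives Cramér's condition on $H$.

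**Corollary 2(2).** The lattice case follows from Theorem 1. Otherwise, take a unit vector $e\in H_0$. Apply Dirichlet's simultaneous approximation theorem to the finitely many numbers $e\cdot(v-v')/2\pi$. It gives $\varepsilon>0$ and infinitely many integers $k\ge1$ with $D(ke)\le Ck^{-\varepsilon}$. Since $|ke|_H=k$, Theorem 3 excludes geometric decay.

**Corollary 2(3).** Let $\tilde x_j$ and $\tilde\xi$ denote the non-intercept parts of the design points and of $\xi$. Without an intercept put $b_j=\tilde x_j$. With one, put $b_j=\tilde x_j-\tilde x_J$ for $j<J$. In both cases we have $d_0+(J-d)$ vectors in $\mathbb R^{d_0}$. For almost every design, the first $d_0$ form a basis. Let $A$ be the $(J-d)\times d_0$ matrix of coordinates of the others.

Write $\|\cdot\|_{\mathbb Z}$ for the distance to the nearest integer vector, and put $\lambda=d_0/(J-d)$. By Borel–Cantelli, almost every $A$ satisfies
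$$\|Ak\|_{\mathbb Z}\ge c_\varepsilon|k|^{-\lambda-\varepsilon}\qquad\text{for all }\varepsilon>0\text{ and }k\in\mathbb Z^{d_0}\setminus\{0\}. \tag{20}$$

Each design point is a possible value of $v-v'$. Let $k$ be the integer vector nearest to $\zeta=(\tilde\xi\cdot b_i/2\pi)_{i\le d_0}$. Then
$$D(\xi)\ge c\max_j\|\tilde\xi\cdot b_j/2\pi\|_{\mathbb Z}^2\ge c\big(|\zeta-k|^2+\|Ak\|_{\mathbb Z}^2\big).$$
By (20), $D(\xi)=0$ forces $\tilde\xi=0$. Hence $H=\mathbb R^d$ without an intercept, and $H=\mathbb Z\times\mathbb R^{d_0}$ with one. The same bound gives $\gamma_*\le2\lambda<1$. Theorem 2 now gives the upper bound, for every $\tau$.

Let $\tau$ be rational with denominator $q$. For each large $R$, Dirichlet's theorem gives $0<|k|\le R$ with $\|Ak\|_{\mathbb Z}\le CR^{-\lambda}$. By (20), $|k|\to\infty$ with $R$. Choose $\xi$ with $\zeta=k$, and with intercept coordinate $-\tilde\xi\cdot\tilde x_J$ if there is an intercept. Each $qv$ is an integer multiple of a design point, so
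$$D(q\xi)\le CR^{-2\lambda},\qquad c|k|\le|q\xi|_H\le CR.$$
Theorem 3, with $R$ a large constant multiple of $n^{1/(2\lambda)}$, gives the lower bound. ∎

**Corollary 3.** The distribution function $F$ of $\epsilon+s$ is Lipschitz and satisfies $|F(t)-F(0)|\ge c\min(|t|,1)$. In particular, $0<F(0)<1$. The step is $(1-2B)x$, where $\mathbb P(B=1\mid x)=F(x^\top\theta)$. Since $\mathbb Ex=0$,
$$\bar v(\theta)=-2\,\mathbb E\big[(F(x^\top\theta)-F(0))x\big].$$
The proof of Theorem 4 therefore verifies Assumptions 1 and 2. Finally, $\nu$ has a Lebesgue density, so $H=\mathbb R^d$ and Cramér's condition holds. ∎
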